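# Set Union and Set Difference Can Need Exponentially Many ReAlE Windows on Large Entity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge hypergraph embedding ReAlE scores a tuple by averaging sigmoids over windows of the embedding. It reproduces renaming and selection exactly, while its guarantees for set union and set difference are one-sided inequalities. We show that, on sufficiently large finite entity sets, getting the truth values of these two operations right can cost exponentially many windows. The union of two relations, each represented by a vote among $k$ windows, can need $\Omega(2^k/k^{3/2})$ windows, and $4^k$ suffice for any two such relations. The same holds for set difference and Cartesian product. For Boolean combinations of $q$ one-window relations, we determine the worst case up to a factor $O(q)$: it lies between $(2^{q-1}-1)/(q-1)$ and $2^q$. The lower bounds allow retrained embeddings, arbitrary real weights, any window size and arbitrarily small margins. They rest on a compactness argument, which gives no explicit bound on the number of entities.

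## 1 Introduction

A *knowledge hypergraph* records facts as tuples of entities, each labeled by a relation. An embedding model assigns vectors to the entities and relations and turns them into a score for each tuple. Relations are often defined in terms of one another, so a model that fits some relations should ideally also fit those derived from them.

*Relational algebra* is the standard language for such derivations. Fatemi et al. (2021) designed ReAlE around it. They prove that renaming and selection are reproduced exactly in the same dimension. For the union $t$ of $s$ and $r$, they construct a score with $\phi(t(\bar x))\ge\max(\phi(s(\bar x)),\phi(r(\bar x)))$, and they give similar inequalities for set difference and projection. Such an inequality does not separate true tuples from false ones, since a high constant score also satisfies it.

To see what separation requires, consider shops that are compared on $k$ prices and $k$ delivery times. Let $cheaper(X,Y)$ hold when $X$ beats $Y$ on most prices, and $faster(X,Y)$ when it does so on most delivery times. ReAlE represents each relation with $k$ windows, one per comparison. Now define
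$$\forall X,Y\qquad competitive(X,Y)\leftrightarrow cheaper(X,Y)\lor faster(X,Y).$$
We prove that, with enough shops, this relation can need exponentially many windows in $k$. This holds even if the whole model is retrained for this relation alone.

The paper makes three contributions.

1. A *lifting theorem*: if $m$ windows represent a Boolean function of comparisons on arbitrarily large grids, then the function has threshold degree $O(1+\log m)$ and a small decision tree of a relaxed kind.
2. The *cost of one operation*: for votes among $k$ windows, the worst case over all finite entity sets of set union, set difference and Cartesian product is $2^{\Theta(k)}$ windows.
3. The *cost of composite relations*: for $q$ one-window relations, the corresponding worst case is $2^q$ up to a factor $O(q)$. It is doubly exponential in the depth of the expression.

## 2 Related Work

Earlier results fall into four groups.

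**Expressivity of embeddings.** HypE and ReAlE are fully expressive in a dimension that grows with the number of true tuples (Fatemi et al., 2020; 2021). Ren et al. (2020) use VC dimension to show that representing all unions of disjoint queries needs dimension linear in their number. Badreddine et al. (2026) bound the dimension of models with linear output layers, and propose nonlinear layers as a remedy.

**Sign-rank.** The sign-rank of a binary relation is the least rank of a matrix that is positive on true pairs and negative on false ones. Improving on Bun et al. (2019), Bun and Juvekar (2026) show that one intersection can increase it exponentially. This is the closest earlier result, but it concerns linear output layers. Clearing denominators bounds the sign-rank of an $m$-window relation only by $2^m$, and sums of threshold units can indeed have exponentially large sign-rank (Chattopadhyay and Mande, 2018). A Boolean function of $q$ comparisons has sign-rank at most $2^q$, so this route cannot force more than $q$ windows.

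**Shallow networks.** Exponential bounds for depth-two threshold circuits are known when the top weights are small (Hajnal et al., 1993), and when the top gate is an exact linear combination (Tomar, 2026). For an unrestricted top threshold, the explicit bounds we know of are polynomial in the input length. See Kane and Williams (2016), and the related work of Hambardzumyan et al. (2026) on ReLU units and Li et al. (2026) on sigmoids.

**Sources of our tools.** Passing to widely separated scales, where one monomial decides a sign, is a method of semialgebraic Ramsey theory (Bukh and Matoušek, 2014; Adibelli and Tomon, 2026). Our use of bases with distinct valuations follows the model theory of valued fields (Haskell et al., 2008). Counting derivatives is classical for superpositions (Vitushkin and Henkin, 1967) and for arithmetic circuits (Nisan and Wigderson, 1997). Weak sign representations are due to Aspnes et al. (1994). Our degree bound adapts the rank of decision trees (Ehrenfeucht and Haussler, 1989; Blum, 1992). Parity and pairs of majorities are hard examples of Minsky and Papert (1969).

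**Present work.** We bound the number of nonlinear units directly. We know of no earlier superpolynomial bound for a polynomial-size formula of comparisons when both the weights and the margin are unrestricted. Because our entity sets are very large, the result does not give a new circuit lower bound in terms of input length.

## 3 Definition and Notation

Let $\mathcal E$ be a finite set of entities. A function on tuples is *additive* if it has the form $A(\bar x)=\sum_i a_i(x_i)$. A ReAlE model with $m$ windows has the score
$$\phi(r(\bar x))=\frac1m\sum_{j=1}^m\sigma\big(A_j(\bar x)\big),\tag{1}$$
where the input $A_j$ of window $j$ is additive, whatever the window size.

Conversely, any $m$ additive functions arise with window size $|r|$, the arity of $r$. Store each summand, rescaled to $[0,1]$, in its own coordinate, and undo the rescaling in the relation embedding and the bias.

A model *represents* $r$ if some threshold lies strictly below the scores of all true tuples and strictly above the scores of all false ones. Let $\operatorname{win}(r)$ be the least number of windows in such a model with $\sigma(A)=1/(1+e^{-A})$. The least embedding dimension lies between $\operatorname{win}(r)$ and $|r|\operatorname{win}(r)$.

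A relation is a *$k$-vote* if, for some $k$ additive functions and some integer $h$, it holds exactly when at least $h$ of the functions are positive. After a small shift, none of the functions vanishes. After scaling, each sigmoid is within $1/(4k)$ of $0$ or $1$. Hence $k$ windows represent a $k$-vote, with a gap of at least $1/(2k)$ between true and false scores. The full expressivity construction of Fatemi et al. (2021) is a vote with $h=1$. The complement of a $k$-vote is a $k$-vote, and the one-window relations are exactly the $1$-votes.

Let $f:\{0,1\}^q\to\{0,1\}$. A number has the *right sign* at $z$ if it is positive when $f(z)=1$ and negative when $f(z)=0$.

- The *threshold degree* of $f$ is the least degree of a real polynomial that has the right sign everywhere.
- The function $f$ is *weakly affine* on a subcube $C$ if some affine function is not identically zero on $C$ and has the right sign at each point of $C$ where it is nonzero.
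- A *weak tree* for $f$ is a decision tree, querying no bit twice on a path, such that $f$ is weakly affine on the subcube of every leaf.

## 4 Proposed Method

Our hard instances are built on the entity set $[n]^q$. For entities $x,y$, let $z(x,y)\in\{0,1\}^q$ have $z_i=1$ exactly when $x_i<y_i$. Each bit is a one-window relation. For a Boolean function $f$, put
$$R_{f,n}=\{(x,y): f(z(x,y))=1\}.$$

We prove the lower bounds for a class of scores wider than (1). Call a function on $(0,\infty)$ *$H$-simple* if it has the form
$$g(u)=\sum_{h=1}^H\left(\frac{c_h}{u+\kappa_h}+\Pi_h(u)\,\mathbf 1[u>\tau_h]\right),\tag{2}$$
where $\kappa_h>0$, the numbers $c_h,\tau_h$ are real, and each $\Pi_h$ is a polynomial of degree at most $H$. An *$(m,H)$-score* is a function
$$F(x,y)=\sum_{j=1}^m g_{j,y}\big(u_j(x)\big),\tag{3}$$
where the functions $u_j:\mathcal E\to(0,\infty)$ are arbitrary and every $g_{j,y}$ is $H$-simple. It represents a relation if it is positive on true pairs and negative on false ones.

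Since $\sigma(a+b)=e^b/(e^{-a}+e^b)$, a binary ReAlE score minus its threshold is an $(m,1)$-score. The same holds for tanh and the exponential, the other two nonlinearities tested by Fatemi et al. With a larger constant $H$, it holds for any fixed continuous piecewise polynomial with finitely many pieces, such as ReLU.

Form (3) also permits output weights and a threshold that depends on $y$. Thus our bounds for binary relations apply even if each query $r(?,y)$ only has to rank its true answers above its false ones.

The proof is motivated by a derivative count. Suppose the $u_j$ were smooth. At a given $x$, all $x$-derivatives of (3) up to order $D$ would be determined linearly by $1+mD$ numbers: the value of $F$, and $D$ derivatives of each $g_{j,y}$. By contrast, the natural scores $\prod_i(x_i-y_i)$ for parity span all $2^q$ multilinear monomials.

Embeddings need not be smooth, and only the sign of the score is prescribed. We therefore pass to a limit in which the embeddings are formal series, which can be differentiated term by term. We then show that the prescribed signs force many different leading exponents.

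## 5 Theoretical Analysis

This section states the general bounds and applies them to the operations of relational algebra. The proofs are in Appendix A.

### 5.1 General Bounds

**Theorem 1 (Lifting).** *Fix $m,H\ge1$ and $f:\{0,1\}^q\to\{0,1\}$. Suppose that, for every $n$, some $(m,H)$-score represents $R_{f,n}$. Then:*

*(a) $f$ has a weak tree with at most $1+mq$ leaves;*

*(b) if $f$ has threshold degree $D\ge2$, then $m\ge(2^{D-1}-1)/(D-1)$.*

Representations restrict to smaller grids. So if either conclusion fails, no $(m,H)$-score represents $R_{f,n}$ once $n$ is large enough. The conclusions do not involve $H$, which affects only how large $n$ must be. The lower bounds below therefore hold for every nonlinearity listed in Section 4. The upper bounds are for the sigmoid.

**Theorem 2 (Upper Bound).** *Let $t=f(r_1,\dots,r_q)$, where the $r_i$ are one-window relations of the same arity. If $f$ is computed by a decision tree with $N$ leaves, then $\operatorname{win}(t)\le N$. In particular, $\operatorname{win}(t)\le2^q$.*

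### 5.2 Representing One Operation with ReAlE

We consider the following three rules. The last is the primitive operation that Fatemi et al. do not treat.
$$t(\bar X)\leftrightarrow s(\bar X)\lor r(\bar X),\qquad t(\bar X)\leftrightarrow s(\bar X)\land\neg r(\bar X),\qquad t(\bar X,\bar Y)\leftrightarrow s(\bar X)\land r(\bar Y).$$

**Theorem 3 (Set Union, Set Difference, Cartesian Product).** *Let $k\ge5$ be odd. For each of the three operations and all sufficiently large $n$, there are binary $k$-votes $s,r$ on $[n]^{2k}$ whose result $t$ satisfies*
$$\operatorname{win}(t)\ge\frac1{2k}\left(\binom{k-1}{(k+1)/2}-1\right)=\Omega\!\left(\frac{2^k}{k^{3/2}}\right).$$
*For any two $k$-votes, the result satisfies $\operatorname{win}(t)\le4^k$.*

### 5.3 Representing Composite Relations with ReAlE

The symmetric difference $(s\setminus r)\cup(r\setminus s)$ takes three operations. So the symmetric difference of $q$ relations takes $3(q-1)$ operations if derived relations can be reused, and has depth $2\lceil\log_2q\rceil$.

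**Theorem 4 (Composite Relations).** *For $q\ge2$ and all sufficiently large $n$, the symmetric difference $t$ of the $q$ one-window relations $x_i<y_i$ on $[n]^q$ satisfies*
$$\frac{2^{q-1}-1}{q-1}\le\operatorname{win}(t)\le2^q.$$

An expression of depth $\delta$ involves at most $2^\delta$ base relations. Hence the worst case for depth-$\delta$ expressions in union and difference over one-window relations is $2^{2^{\Theta(\delta)}}$ windows.

The union of $p$ one-window relations is a $p$-vote, so there the numbers of windows add. For inputs with three or more windows, the growth can be exponential.

**Theorem 5 (Repeated Union).** *For $k,p\ge3$ and all sufficiently large $n$, there are $p$ binary $k$-votes on $[n]^{pk}$ whose union $t$ satisfies*
$$\frac{(k-1)^{p-2}-1}{pk}\le\operatorname{win}(t)\le2k^p.$$

For completeness, the usual reification of tuples shows that projection has no upper bound of this kind.

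**Corollary 6 (Projection).** *Over all finite entity sets, the binary projections of ternary $2$-votes need unboundedly many windows.*

### 5.4 The Role of the Assumptions

Some restriction on $\sigma$ is necessary, by an idea of Maiorov and Pinkus (1999). Let $\sigma(A)=A+\eta(A)$, where $\eta$ is smooth, $|\eta'|<1$, and $\eta$ vanishes for $A\le0$. Choose $\eta$ so that its signs at the positive integers contain every finite sign word. Then $\sigma$ is increasing, and $\sigma(A)+\sigma(-A)=\eta(A)$ for $A>0$. With $A=nx+y+c$ for a suitable $c$, two windows represent any binary relation on $[n]$.

The size of the grid is tied to circuit complexity. A depth-two threshold circuit with $m$ bottom gates on the bits of $x$ and $y$ gives an $(m,1)$-score. Proving the lower bound of Theorem 4 for these scores with $n\le2^{\operatorname{poly}(q)}$ would therefore give a superpolynomial lower bound for such circuits.

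## 6 Conclusion

On large entity sets, the one-sided guarantees of ReAlE for union and difference cannot be turned into correct truth values at polynomial cost in dimension. This holds even when the inputs are votes with a large margin and all embeddings are retrained. We leave open the factor $O(q)$ in Theorem 4, the base of the exponential in Theorem 3, and the number of entities at which the lower bounds take effect.

## Appendix A Theoretical Analysis

Section A.1 collects the facts on series that we use. Section A.2 proves Theorem 1, Section A.3 proves Theorem 2, and Section A.4 derives the remaining results.

### A.1 Hahn Series

For an ordered $\mathbb Q$-vector space $G$, the *Hahn field* $\mathbb R((G))$ consists of the formal series $\sum_\gamma c_\gamma\varepsilon^\gamma$ with real coefficients and well-ordered support. The value $v(g)$ of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. This field is real closed.

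Every real closed field $L\supseteq\mathbb R$ has a natural valuation, in which $v(g)\ge v(h)$ means $|g|\le C|h|$ for some integer $C$. Its residue field is $\mathbb R$, and its value group $v(L)$ is an ordered $\mathbb Q$-vector space. On a Hahn field the two meanings of $v$ agree.

**(H1)** Each coefficient of a product of series is a finite convolution sum. If $v(\rho)>0$, then $(1-\rho)^{-1}=\sum_{k\ge0}\rho^k$, and each exponent occurs in only finitely many terms (Neumann, 1949).

**(H2)** If $L$ is real closed and contains $M=\mathbb R((G_0))$, then $L$ embeds in $\mathbb R((v(L)))$ by a map that fixes $M$ and preserves values and order.

Fact (H2) follows from three classical results. Hahn fields are maximal. Every valued field has a maximal immediate extension, where *immediate* means having the same value group and residue field. In residue characteristic zero, that extension is unique up to isomorphism over the field (Kaplansky, 1942).

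To deduce (H2), note that the positive elements of $L$ form a $\mathbb Q$-vector space under multiplication. So the monomials of $M$ extend to a multiplicative section $\alpha\mapsto\varepsilon^\alpha$ of $v$. In a finite $M$-linear combination of monomials from distinct cosets of $G_0$, the terms have distinct values. Hence $M$ and these monomials generate isomorphic valued subfields of $L$ and of $\mathbb R((v(L)))$. Both fields are immediate extensions of that subfield, and uniqueness gives the embedding. It preserves order because positive elements are squares.

### A.2 The Lifting Theorem

Assume the hypothesis of Theorem 1. For an entity $x$, let the vector $\xi(x)$ list the numbers $u_j(x)$ and all parameters of the functions $g_{j,x}$. Then $F(x,y)=\Phi(\xi(x),\xi(y))$ for a fixed expression $\Phi$.

This expression makes sense in any ordered field, provided that the entries $u$ and $\kappa$ are positive. We call such vectors *admissible*. The sign of $\Phi$ is determined by the signs of finitely many real polynomials in its two arguments.

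Call a pair $a,b\in\mathbb Q^q$ *untied* if $a_i\ne b_i$ for all $i$, and call $z(a,b)$ its *pattern*. A *move* applies an increasing bijection of $\mathbb Q$ in each coordinate. Any two untied pairs with the same pattern are related by a move.

**Lemma 1.1 (Homogeneous Embedding).** *There are a Hahn field $M=\mathbb R((G_0))$, a real closed field $K\supseteq M$, and admissible vectors $\xi_a$ over $K$, for $a\in\mathbb Q^q$, with the following properties.*

*(i) For each untied pair, $\Phi(\xi_a,\xi_b)$ has the right sign at $z(a,b)$.*

*(ii) The sign of any polynomial over $M$ in finitely many $\xi_a$ is unchanged when a move is applied to the indices.*

*(iii) Let $g$ be a rational function over $M$. If $g(\xi_a)$ is defined and nonzero, and $v(g(\xi_a))$ does not depend on $a$, then this value lies in $G_0$.*

**Proof:** By compactness, some real closed field containing $\mathbb R$ has admissible vectors $\xi(x)$, for all $x\in\mathbb N^q$, that satisfy all the sign conditions. By (H2), applied over $\mathbb R$, we may take this field to be a Hahn field $M$.

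Fix a nonprincipal ultrafilter on $\mathbb N$, to which "almost all" refers. Order $I=[q]\times\mathbb Q$ lexicographically. Consider a set of maps $\nu:I\to\mathbb N$ that is determined by finitely many arguments $\iota_1<\dots<\iota_l$. Call it *large* if $\nu$ belongs to it for almost all $\nu(\iota_1)$, then for almost all $\nu(\iota_2)$, and so on, with the quantifiers in this order.

Adding unused arguments does not affect largeness. Large sets are nonempty and closed under finite intersections, and each finitely determined set is large or has a large complement. Extend the large sets to an ultrafilter on $\mathbb N^I$, and let $K$ be the resulting ultrapower of $M$. Define $\xi_a$ as the class of
$$\nu\mapsto\xi\big(\nu(1,a_1),\dots,\nu(q,a_q)\big).$$
The set $\{\nu:\nu(\iota)<\nu(\iota')\}$ is large for $\iota<\iota'$, which gives (i). Moves preserve the order of $I$, which gives (ii).

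For (iii), let $\psi:\mathbb N^i\to M$ be any function, and let $\psi_a\in K$ be the class of $\nu\mapsto\psi(\nu(1,a_1),\dots,\nu(i,a_i))$. We show by induction on $i$ that if $\psi_a\neq0$ has a value independent of $a$, then that value is in $G_0$. The case $i=0$ is immediate.

For $i>0$, take $a,a'$ that differ only in coordinate $i$, with $a_i<a'_i$. Then $|\psi_a|$ and $|\psi_{a'}|$ agree within some integer factor $C$. So for almost all $\bar n=(n_1,\dots,n_{i-1})$, in the iterated sense, there is an $n$ such that $|\psi(\bar n,n)|$ and $|\psi(\bar n,n')|$ agree within a factor $C$ for almost all $n'$. Put $\psi'(\bar n)=\psi(\bar n,n)$ for these $\bar n$, and define $\psi'$ arbitrarily elsewhere. Then $v(\psi'_a)=v(\psi_a)$ for every $a$, and the induction hypothesis applies to $\psi'$. $\square$

Let $\xi=\xi_{(0,\dots,0)}$, let $L$ be the real closure of $M(\xi)$ in $K$, and let $G_1=v(L)$. By (ii), the map $\xi\mapsto\xi_a$ extends to an order-preserving embedding $L\to K$ that fixes $M$. Write $\alpha(a)\in v(K)$ for the image of $\alpha\in G_1$.

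Every element of $G_1$ has a positive integer multiple that is the value of an element of $M(\xi)$. Therefore, by (ii), the sign of any rational linear combination of elements $\alpha(a)$ is unchanged by moves. We call this *invariance*. By (iii), $\alpha(a)$ is independent of $a$ only when $\alpha\in G_0$.

Glue two copies of $G_1$ along $G_0$:
$$\Gamma=(G_1\oplus G_1)/\{(\alpha,-\alpha):\alpha\in G_0\}.$$
For $\gamma=(\alpha,\beta)\in\Gamma$, put $\gamma(a,b)=\alpha(a)+\beta(b)$. Any two points have a common untied partner with any prescribed pattern, on either side. This gives the following fact.

**(∗)** Let $\Delta$ be a subgroup of $v(K)$ that contains $\gamma(a,b)$ for all untied pairs of one pattern. Then $\Delta$ contains all differences $\alpha(a)-\alpha(a')$ and $\beta(b)-\beta(b')$. Hence it contains $\gamma(a,b)$ for all pairs.

Suppose $\gamma(a,b)=0$ for one untied pair. Invariance and (∗) with $\Delta=0$ give $\alpha,\beta\in G_0$, and so $\gamma=0$. Thus evaluation at an untied pair of pattern $z$ defines a linear order $<_z$ on the vector space $\Gamma$. Each $<_z$ restricts to the original order on both copies of $G_1$.

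**Lemma 1.2 (One Bit).** *Let $X,Y$ map $\mathbb Q^q$ to a linearly ordered set. If the truth of $X(a)>Y(b)$ on untied pairs depends only on the pattern, then it depends on at most one bit of the pattern.*

**Proof:** Otherwise there are a true pattern $z^1$ and a false pattern $z^2$ that differ only in bit $i$. There are also a true $z^3$ and a false $z^4$ that differ only in some bit $i'\neq i$. We seek untied pairs with
$$z(a,b)=z^1,\quad z(a,b')=z^2,\quad z(a',b')=z^3,\quad z(a',b)=z^4.$$
In coordinate $l$, these conditions orient a four-cycle. They can be met unless the orientation is cyclic, which means $z^1_l=z^3_l\ne z^2_l=z^4_l$. That would require both $l=i$ and $l=i'$. So the points exist, and $X(a)>Y(b)\ge X(a')>Y(b')\ge X(a)$, a contradiction. $\square$

Consequently, the sign of a nonzero $\gamma$ under $<_z$ is either constant, or is determined by one bit $z_i$ and changes with it. In the second case we call $\gamma$ *$i$-sensitive*.

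Let $\Lambda$ be the space of linear maps $\Gamma\to\mathbb Q$ that vanish on the second copy of $G_1$. Two nonempty subsets of $\Gamma$ are *separated* if some $\lambda\in\Lambda$ is constant on each, with different constants.

**Lemma 1.3 (Blocks).** *Let $S\subset\Gamma$ be finite with $|S|\ge2$. There are a partition of $S$ into at least two blocks, a coordinate $i$, and an equivalence relation on the blocks such that:*

*(i) under every $<_z$ the blocks are intervals of $S$, and their order depends only on $z_i$;*

*(ii) the order of equivalent blocks does not depend on $z$, and inequivalent blocks are separated.*

**Proof:** Let $\Delta(\gamma)$ be the convex subgroup of $v(K)$ generated by all the elements $\gamma(a,b)$. Convex subgroups are $\mathbb Q$-subspaces and form a chain. Hence $\Delta(\gamma+\gamma')\subseteq\Delta(\gamma)\cup\Delta(\gamma')$, and nonzero scaling does not change $\Delta(\gamma)$.

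Let $W$ be the span of the differences of elements of $S$. Since $W$ is finite-dimensional and nonzero, there is a largest group $\Delta\neq0$ among the $\Delta(\gamma)$ with $\gamma\in W$. The set
$$W'=\{\gamma\in W:\Delta(\gamma)\ne\Delta\}$$
is a proper subspace of $W$. Take as blocks the classes of $S$ modulo $W'$. There are at least two.

*Step 1: under each $<_z$, the sign of $\gamma\in W\setminus W'$ depends only on its coset modulo $W'$.* Suppose $|\gamma(a,b)|\le|\gamma'(a,b)|$ for some $\gamma'\in W'$ and some untied pair. By invariance, this holds for all untied pairs of that pattern. Then (∗) gives $\Delta(\gamma)\subseteq\Delta(\gamma')$, which is false. So adding $\gamma'$ never changes the sign of $\gamma$. In particular, the blocks are intervals.

*Step 2: if $\gamma$ is $i$-sensitive, $\gamma'$ is $i'$-sensitive and $i\ne i'$, then $\Delta(\gamma)\ne\Delta(\gamma')$.* Write $\gamma(a,b)=X(a)-Y(b)$. After changing the sign of $\gamma$ if necessary, this is positive on an untied pair exactly when $a_i>b_i$. Inserting one or two intermediate points that create no ties shows that, whenever $a_i<a'_i$,
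$$\max(X(a),Y(a))<\min(X(a'),Y(a')).$$
For a pair $P=(a,b)$, let $J_i(P)$ be the closed interval between $a_i$ and $b_i$. We obtain two properties.

- (M1) If $J_i(Q)$ lies in the interior of $J_i(P)$, then $|\gamma(Q)|<|\gamma(P)|$.
- (M2) For every untied $Q$ there is an untied $P$ with $|\gamma(P)|\ge2|\gamma(Q)|$.

For (M2), choose $Q_1,Q_2$ with the pattern of $Q$, whose $i$-intervals are disjoint and lie in the interior of $J_i(P)$ for some untied $P$. Then $|\gamma(P)|\ge|\gamma(Q_1)|+|\gamma(Q_2)|\ge2|\gamma(Q_l)|$ for one $l$. Apply a move that takes $Q_l$ to $Q$.

By (M1) and (M2), each element of $\Delta(\gamma)$ is bounded in absolute value by $|\gamma(Q)|$ for some untied $Q$. All of this also holds for $\gamma'$, with $i'$ in place of $i$.

Fix an untied pair $P$. By symmetry, assume $|\gamma(P)|\le|\gamma'(P)|$. Let $Q,Q'$ be any untied pairs. Since $i\neq i'$, a single move applied to $Q$ and $Q'$ places $J_i(Q)$ in the interior of $J_i(P)$, and makes $J_{i'}(Q')$ contain $J_{i'}(P)$ in its interior. For the moved pairs, (M1) gives $|\gamma(Q)|<|\gamma'(Q')|$. By invariance, this also holds for the original pairs. Hence $\gamma'(Q')\notin\Delta(\gamma)$.

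By Step 2, all sensitive elements of $W\setminus W'$ have the same coordinate $i$. If there are none, choose any $i$. This proves (i).

For (ii), let $\Gamma_2$ be the second copy of $G_1$. Call two blocks equivalent if their elements differ by members of $W'+\Gamma_2$. By Step 1, the order of distinct equivalent blocks is given by the sign of an element of $\Gamma_2$, which does not depend on $z$. For inequivalent blocks, choose a linear map that vanishes on $W'+\Gamma_2$ but not on their difference. $\square$

Let $\mathbb F_z$ be the Hahn field of $(\Gamma,<_z)$. By (H2), regard $L$ as a subfield of $\mathbb R((G_1))$. The two copies of $G_1$ give two embeddings of $\mathbb R((G_1))$ in $\mathbb F_z$, and these agree on $M$. Their images $\mathbb F^{(1)}$ and $\mathbb F^{(2)}$ consist of the same formal series for every $z$. Let $\xi^{(1)},\xi^{(2)}$ be the two images of $\xi$, and put
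$$\Phi_z=\Phi(\xi^{(1)},\xi^{(2)}),\quad\text{computed in }\mathbb F_z.$$
Let $\ell_\gamma(z)$ be the coefficient of $\varepsilon^\gamma$ in $\Phi_z$.

**Lemma 1.4 (Expansion).** *The series $\Phi_z$ has the right sign at $z$. For each $\gamma\in\Gamma$, the function $\ell_\gamma$ is affine on $\{0,1\}^q$.*

**Proof:** We first show that every finite-dimensional $M$-subspace $V$ of $L$ has a basis whose values are distinct modulo $G_0$. Take a nonzero $e\in V$. Keeping only the exponents in $v(e)+G_0$ defines an $M$-linear map from $V$ onto $\varepsilon^{v(e)}M$. Its kernel is a complement of $Me$, and contains no element with value in that coset. Continue in the kernel.

Now take a real polynomial in two vectors. Choose such a basis $(e_h)$ for the span of the monomials that occur in either vector, evaluated at $\xi$. Both at an untied pair $(\xi_a,\xi_b)$ of pattern $z$ and at $(\xi^{(1)},\xi^{(2)})$, the polynomial equals
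$$\sum_{h,h'}c_{hh'}\,e_h^{\rm first}\,e_{h'}^{\rm second}$$
with the same coefficients $c_{hh'}\in M$. The superscripts indicate the two embeddings of $L$.

The nonzero terms have the values $(v(c_{hh'})+v(e_h),\,v(e_{h'}))$. These are distinct in $\Gamma$, and in both fields they are ordered by $<_z$. So the same term determines the sign in both fields, and its factors have the same signs. Thus all polynomial signs agree, and Lemma 1.1(i) gives the first claim.

For the second claim, consider the summands of (2), with $u\in\mathbb F^{(1)}$ and all parameters in $\mathbb F^{(2)}$. The formulas for sums and products of series do not involve the order. Hence $\Pi(u)$ and $u+\kappa$ are the same formal series for all $z$.

The indicator $\mathbf 1[u>\tau]$ has the same value as in $K$, so it depends on at most one bit by Lemma 1.2.

Since $u$ and $\kappa$ are positive, the leading exponent of $u+\kappa$ is the $<_z$-smaller of $v(u)$ and $v(\kappa)$. This also depends on at most one bit. By (H1), a formal series and its leading exponent together determine its inverse.

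So each summand, as a formal series, depends on at most one bit. Therefore $\ell_\gamma$ is a sum of functions of single bits, and is affine. $\square$

From now on, let $S=\{v(\Phi_z):z\in\{0,1\}^q\}\subset\Gamma$. The next lemma is where the number of windows enters.

**Lemma 1.5 (Derivative Count).** *Consider a full binary tree of depth at most $D$ whose leaves are labeled by elements of $S$. Suppose that, at every inner node, the label sets of the two subtrees are separated. Then the tree has at most $1+mD$ leaves.*

**Proof:** Let $\gamma_1,\dots,\gamma_N$ be the labels. At each inner node on the path to leaf $h$, take the separating map $\lambda$ and subtract its constant value on the subtree not containing $h$. Let $p_h$ be the product of these factors. It is a polynomial of degree at most $D$ in elements of $\Lambda$, and $p_h(\gamma_{h'})\neq0$ exactly when $h=h'$.

For $\lambda\in\Lambda$, define
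$$\partial_\lambda\sum_\gamma c_\gamma\varepsilon^\gamma=\sum_\gamma\lambda(\gamma)c_\gamma\varepsilon^\gamma.$$
These operators are commuting derivations of each $\mathbb F_z$. They preserve $\mathbb F^{(1)}$ and annihilate $\mathbb F^{(2)}$. The operator $p_h(\partial)$ multiplies the coefficient of $\varepsilon^\gamma$ by $p_h(\gamma)$.

Replace the indicators in $\Phi_z$ by their values. Then $\Phi_z=\sum_jg_{j,z}(u_j)$, where $u_j\in\mathbb F^{(1)}$ does not depend on $z$, and $g_{j,z}$ is a rational function over $\mathbb F^{(2)}$ with no pole at $u_j$. For any such function $g$, we have $\partial_\lambda g(u_j)=g'(u_j)\,\partial_\lambda u_j$. Applying this repeatedly gives
$$p_h(\partial)\Phi_z=p_h(0)\,\Phi_z+\sum_{j=1}^m\sum_{l=1}^D B_{hjl}\;g_{j,z}^{(l)}(u_j).\tag{4}$$
Here $B_{hjl}\in\mathbb F^{(1)}$ is a polynomial in the iterated derivatives of $u_j$, and does not depend on $z$.

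Suppose $N>1+mD$. Then the $N$ vectors $(p_h(0),(B_{hjl})_{j,l})$ are linearly dependent over the field $\mathbb F^{(1)}$. By (4), there are $C_h\in\mathbb F^{(1)}$, not all zero, such that
$$\sum_hC_h\,p_h(\partial)\Phi_z=0\qquad\text{for every }z.$$
Choose $h$ so that $C_h\ne0$ and $v(C_h)$ is least in $G_1$. Then choose $z$ with $v(\Phi_z)=\gamma_h$. The series $p_h(\partial)\Phi_z$ has value $\gamma_h$, while each other $p_{h'}(\partial)\Phi_z$ is zero or has a larger value. So term $h$ has a strictly smaller value than every other nonzero term, and the sum cannot vanish. $\square$

**Proof of Theorem 1(a):** For each $z$, the $<_z$-first $\gamma\in S$ with $\ell_\gamma(z)\neq0$ is $v(\Phi_z)$, and its coefficient has the right sign.

Call a set $S'\subseteq S$ *alive* on a subcube $C$ if some $\ell_\gamma$ with $\gamma\in S'$ is not identically zero on $C$. Call $(C,S')$ *good* if $S'$ is alive on $C$ and, at each $z\in C$, the $<_z$-first nonzero coefficient from $S'$ has the right sign whenever there is one. The pair $(\{0,1\}^q,S)$ is good.

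We show by induction on $|S'|$ that each good pair yields a weak tree on $C$, labeled from $S'$ and separated as in Lemma 1.5. If $S'=\{\gamma\}$, then $\ell_\gamma$ shows that $f$ is weakly affine on $C$, and one leaf suffices.

Otherwise, apply Lemma 1.3 to $S'$. If $z_i$ is fixed on $C$, let $T$ be the first block that is alive on $C$. Then $(C,T)$ is good, and induction applies.

If $z_i$ is free, split $C$ into halves $C_0,C_1$ according to $z_i$. Let $T_e$ be the first block alive on $C_e$, in the order valid on $C_e$, if there is one. At least one of $T_0,T_1$ exists, and $(C_e,T_e)$ is good whenever $T_e$ exists. There are three cases.

1. Only one of $T_0,T_1$ exists, or they are equal. Then this block forms a good pair with $C$.
2. They are distinct and equivalent. Say $T_0$ precedes $T_1$ for every $z$. Then $T_0$ is not alive on $C_1$, so $(C,T_0)$ is good.
3. They are inequivalent, and hence separated. Query $z_i$ and use the trees for $(C_0,T_0)$ and $(C_1,T_1)$.

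Blocks are smaller than $S'$, so induction applies in each case. The final tree has depth at most $q$. By Lemma 1.5, it has at most $1+mq$ leaves. $\square$

**Proof of Theorem 1(b):** Define the *height* of a nonempty $S'\subseteq S$ as the largest $\rho$ for which the complete binary tree of depth $\rho$ can be labeled from $S'$ as in Lemma 1.5.

We claim that, for every $B>1$, there are polynomials $\omega_\gamma(z)$, for $\gamma\in S'$, with three properties. They are positive on the cube, their degree is at most the height of $S'$, and
$$\omega_\gamma(z)\ge B\,\omega_{\gamma'}(z)\quad\text{whenever }\gamma<_z\gamma'.$$

For a singleton, take $\omega=1$. Otherwise, apply Lemma 1.3 and take such polynomials within each block by induction. It suffices to multiply the polynomials of each block by a positive function of $z_i$, chosen so that earlier blocks receive sufficiently larger multipliers. This raises degrees by at most one.

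Let $\rho$ be the largest height of a block. If two blocks of height $\rho$ are inequivalent, then $S'$ has height at least $\rho+1$, and the degree bound holds. Otherwise, the blocks of height $\rho$ have a fixed order. Give them constant multipliers, spaced far enough apart that the other blocks can be fitted around them for each value of $z_i$. All degrees are then at most $\rho$. This proves the claim.

For $S'=S$ and large $B$, the polynomial $\sum_{\gamma\in S}\omega_\gamma\ell_\gamma$ has the right sign everywhere. So $S$ has height at least $D-1$. Lemma 1.5, applied to a complete tree of depth $D-1$, gives $2^{D-1}\le1+m(D-1)$. $\square$

### A.3 The Upper Bound

**Proof of Theorem 2:** We use the standard device of exponential weights. Write $r_i=\{A_i>0\}$, with $A_i$ additive and nowhere zero. We construct a signed sum of exponentials of additive functions, with one term per leaf, that is positive on $t$ and negative elsewhere.

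At a leaf, take $\pm1$. At a node that queries bit $i$, combine the sums $F_0,F_1$ of the two subtrees into $F_0+e^{BA_i}F_1$. There are finitely many tuples, so this has the required signs for large $B$.

For any additive $A$, as $B\to\infty$,
$$e^B\sigma(A-B)\to e^A,\qquad e^B\big(\sigma(B-A)-1\big)\to-e^A.$$
Replace each term by the corresponding window, with one large $B$ for all terms. The constants $-1$ are absorbed in the threshold. $\square$

### A.4 Representing Relational Algebra with ReAlE

**Proof of Theorem 3:** Each result is a Boolean combination of $2k$ one-window relations, so Theorem 2 gives the upper bound.

For the lower bound on union, let $f$ be the OR of the majorities of two disjoint groups of $k$ bits. Then $R_{f,n}=s\cup r$ for two $k$-votes $s,r$. By Theorem 1(a), it suffices to show that every weak tree for $f$ has at least $\binom{k-1}{(k+1)/2}$ leaves.

At a node, suppose the first majority needs $a$ further ones to become true and $b$ further zeros to become false. It has $a+b-1$ free bits. Define $a',b'$ likewise for the second majority. Call the node *open* if $a,a'\ge3$ and $b,b'\ge1$. The root is open.

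We show that an open node cannot be a leaf. Suppose an affine witness exists there, and average it over permutations of the free bits within each group. The average is still a witness, because its values on an orbit cannot cancel. It is an affine function of the two counts of free ones.

This function is nonnegative at $(a,a'-3)$ and at $(a-3,a')$, and hence at their midpoint. It is nonpositive on the square $[a-3,a-1]\times[a'-3,a'-1]$, whose interior contains that midpoint. So it is identically zero, a contradiction.

Put $N(a,b)=\binom{a+b-2}{b}$. Then $N(2,b)=N(a,0)=1$, and $N(a,b)=N(a-1,b)+N(a,b-1)$ for $a\ge3$ and $b\ge1$. We claim that each open node, and each child of one, has at least $\min(N(a,b),N(a',b'))$ leaves in its subtree. For a child that is not open, this minimum is $1$. For an open node, the claim follows by induction from
$$\min(N_0,N')+\min(N_1,N')\ge\min(N_0+N_1,N').$$
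At the root, $a=b=a'=b'=(k+1)/2$, which gives the required count.

For the other two operations, use the complements $s^c$ and $r^c$, which are $k$-votes. The difference $s^c\setminus r$ is the complement of $s\cup r$, and $(m,H)$-scores are closed under negation. Restricting the product $s^c\times r^c$ to tuples $(x,y,x,y)$ gives the same complement, and keeps all window inputs additive. $\square$

**Proof of Theorem 4:** Here $f$ is parity. Every polynomial of degree below $q$ is orthogonal to $(-1)^f$ on the cube, so $f$ has threshold degree $q$. Apply Theorems 1(b) and 2. $\square$

**Proof of Theorem 5:** Let $f$ be the OR of $p$ terms, each the AND of its own $k$ bits. Each term gives a $k$-vote. Evaluating the terms in turn gives a decision tree with $1+k+\dots+k^p\le2k^p$ leaves, which proves the upper bound.

In a weak tree, call a term *live* at a node if none of its bits has been set to zero. Call the node *open* if it has $p'\ge3$ live terms, each with at least two free bits.

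At an open node, consider the point whose free coordinates all equal $1/p'$. It lies in the convex hull of the true points. The convex hull of the false points contains the box with all free coordinates in $[0,1/2]$, so the point lies in its interior. An affine witness would therefore vanish identically. Thus open nodes are not leaves.

Give each node the potential $(k-1)^{-2}\prod(l-1)$, where the product is over live terms and $l$ is the number of free bits of the term. At an open node, querying a bit of a live term splits the potential between the two children. Any other query copies it to both. A child that is not open has a live term with one free bit, or only two live terms, so its potential is at most $1$.

Hence the tree has at least $(k-1)^{p-2}$ leaves, and Theorem 1(a) gives the lower bound. $\square$

**Proof of Corollary 6:** Let $R$ be any binary relation on $[n]$. Add an entity $e_{xy}$ for each $(x,y)\in R$. On old entities, put $a(x)=nx$, $b(x)=x$ and $c(x)=-1$. On new entities, put $a=b=0$ and $c(e_{xy})=nx+y$.

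With $A=a(x)+b(y)-c(e)$, the relation $A=0$ is the $2$-vote given by $A+\frac12>0$ and $-A+\frac12>0$. Its projection to the first two arguments agrees with $R$ on the old entities, so it needs at least $\operatorname{win}(R)$ windows. By Theorem 4, this is unbounded. $\square$
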